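# On the dual of the hyperbolicity cone associated with $E_{n-1}$: an elementary derivation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zinchenko showed that the hyperbolicity cone of the elementary symmetric polynomial $E_{n-1}$ in $n$ variables and its dual are semi-definite representable, and deduced a self-concordant barrier for the dual. Later proofs rest on a determinantal identity and conic duality.

We compute the dual cone, for $n\ge2$, from Rolle's theorem and the Cauchy–Schwarz inequality alone. It consists of the $y\ge0$ for which no $\sqrt{y_i}$ exceeds the sum of the others. This yields a representation by $n$ blocks of order two and $n$ scalar inequalities and, for $n\ge3$, a closed-form barrier with parameter $2n$. We also give a short proof of the recursion between the cones of $E_k$ and $E_{k-1}$, including a condition that is needed on the boundary.

## 1 Introduction

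We work in $\mathbb R^n$, $n\ge2$, with the standard inner product. Write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, $x_{-i}$ for $x$ with its $i$-th coordinate deleted, and $E_k$ for the $k$-th elementary symmetric polynomial. Inequalities between vectors are coordinatewise.

Interior-point methods apply to every hyperbolicity cone (see [4], [5], [11]). Their primal-dual versions also call for a workable description of the dual cone.

**Definition 1.1.** The *dual* of a set $S\subseteq\mathbb R^n$ is $S^*=\{y:\langle x,y\rangle\ge0\ \ \forall x\in S\}$.

Let $K$ be the closed hyperbolicity cone of $E_{n-1}$ in direction $\mathbf 1$. The main result of Zinchenko [15] is an explicit semi-definite representation of $K^*$, with a barrier and a representation of $K$ as consequences. He cuts $K$ into pieces according to which coordinate is negative, represents each piece by a matrix inequality, and applies conic duality to each one.

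The shortest earlier proof we know starts from a determinantal formula for $E_{n-1}$ (see Choe et al. [2] and Sanyal [12]; Brändén [1] treats all $E_k$). The spectral theorem turns the formula into a matrix inequality for $K$. Conic duality then gives
$$K^*=\{\operatorname{diag}(Y):Y\succeq0,\ Y\mathbf 1=0\}$$
(see Saunderson and Parrilo [14, Lemma 1 and Proposition 2D]). A result of Delorme and Poljak on null vectors of correlation matrices ([3]; see also [13]) can be used to eliminate $Y$. Thus the inequalities in Theorem 4.1(b) below are implicit in the literature. For $n=3,4$, equations for the boundary of $K^*$ appear in [8].

Our aim is to reach these inequalities directly. We keep Zinchenko's idea of singling out the negative coordinate, but dualize by one application of the Cauchy–Schwarz inequality. The whole argument is Lemma 3.1 and Theorem 4.1. It uses no determinantal identity, spectral theorem or duality theorem, and it does not need the convexity of $K$. The representations of [15] and [12] follow in Section 4.3. We have not seen the representation in Theorem 4.1(c) or the barrier in Theorem 4.3 elsewhere.

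Section 5 is independent of Sections 3 and 4. It treats the other theorems of [15], on the recursive structure of the cones and on the ratio functional.

## 2 Hyperbolicity cones

A homogeneous polynomial $p$ with $p(d)\neq0$ is *hyperbolic* in direction $d$ if $t\mapsto p(x+td)$ has only real roots for every $x$.

**Definition 2.1.** Its *hyperbolicity cone* is $C(p,d)=\{x:p(x+td)\ne0\ \ \forall t\ge0\}$.

For $1\le k\le n$ we have
$$E_k(x+t\mathbf 1)=\frac1{(n-k)!}\,\frac{d^{\,n-k}}{dt^{\,n-k}}\prod_{j=1}^n(x_j+t),\tag{1}$$
so $E_k$ is hyperbolic in direction $\mathbf 1$ by Rolle's theorem. Put
$$C_k^n=C(E_k,\mathbf 1),\qquad K_k^n=\operatorname{cl}C_k^n,\qquad C=C^n_{n-1},\qquad K=K^n_{n-1}.$$
By continuity of roots, $x\in K_k^n$ iff the polynomial (1) has no positive root.

The following fact is used only in Corollary 5.3.

**Fact 2.2** (Gårding [4]). *If $p$ is hyperbolic in direction $d$, then $C(p,d)$ is convex.*

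## 3 Characterization of the primal cone

For $u\in\mathbb R^{n-1}$, $u>0$, let $q(u)=\big(\sum_j1/u_j\big)^{-1}$.

**Lemma 3.1.** *$x\in C$ iff for some $i$ we have $x_{-i}>0$ and $x_i>-q(x_{-i})$.*

*Proof.* If two coordinates of $x$ are nonpositive, then $\prod_j(x_j+t)$ has two roots in $[0,\infty)$, counted with multiplicity. Its derivative $E_{n-1}(x+t\mathbf 1)$ then has a root there, so $x\notin C$.

Otherwise $x_{-i}>0$ for some $i$. For any such $i$ and all $t\ge0$,
$$E_{n-1}(x+t\mathbf 1)=E_{n-2}(x_{-i}+t\mathbf 1)\,\big[x_i+t+q(x_{-i}+t\mathbf 1)\big].$$
The first factor is positive and the bracket increases to $+\infty$. Hence there is no root $t\ge0$ iff the bracket is positive at $t=0$. $\square$

## 4 The dual cone and its semi-definite representation

### 4.1 Characterization of the dual cone

**Theorem 4.1.** *For $n\ge2$ and $y\in\mathbb R^n$, the following are equivalent:*

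*(a) $y\in K^*$;*

*(b) $y\ge0$ and $\sqrt{y_i}\le\sum_{j\ne i}\sqrt{y_j}$ for all $i$;*

*(c) there exist $t\in\mathbb R$ and $z\in\mathbb R^n$ such that*
$$\sum_j z_j=2t,\qquad y_i\le t,\qquad\begin{bmatrix}t&z_i\\ z_i&y_i\end{bmatrix}\succeq0\qquad(i=1,\dots,n).$$

*Proof.* (a)$\Leftrightarrow$(b). We have $K^*=C^*$, and $C$ contains all positive vectors, so we may assume $y\ge0$. By Lemma 3.1, $y\in C^*$ iff $\langle u,y_{-i}\rangle-y_i\,q(u)\ge0$ for all $i$ and all $u>0$. This says that for all $i$,
$$y_i\le\inf_{u>0}\Big(\sum_{j\ne i}u_jy_j\Big)\Big(\sum_{j\ne i}\frac1{u_j}\Big)=\Big(\sum_{j\ne i}\sqrt{y_j}\Big)^2 .$$
The last equality is the Cauchy–Schwarz inequality, whose bound is approached by $u_j=(y_j+\varepsilon)^{-1/2}$ as $\varepsilon\downarrow0$.

(b)$\Leftrightarrow$(c). Both conditions include $y\ge0$. With $\sigma=\sum_j\sqrt{y_j}$, condition (b) reads $2\sqrt{y_i}\le\sigma$ for all $i$. If it holds, take $t=\sigma^2/4$ and $z_i=\sigma\sqrt{y_i}/2$. Conversely, (c) gives $2t\le\sum_j\sqrt{ty_j}=\sigma\sqrt t$. Hence $2\sqrt t\le\sigma$ (trivially so if $t=0$), and $2\sqrt{y_i}\le2\sqrt t\le\sigma$. $\square$

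*Example.* For $n=3$, condition (b) says that the $\sqrt{y_i}$ are the sides of a possibly degenerate triangle. Heron's identity
$$\sigma\prod_i(\sigma-2\sqrt{y_i})=E_1(y)^2-2\|y\|^2$$
shows that this holds iff $y\ge0$ and $E_1(y)\ge\sqrt2\,\|y\|$, a quadratic cone.

### 4.2 A barrier functional

For $n\ge3$, system (c) is strictly feasible: take $t=1$, $z_i=2/n$, $y_i=1/2$. The standard log-determinant barrier therefore restricts to a barrier for (c), with parameter $3n$. This is the construction of [15, Remark 6.8], where the matrices have total order $n^2$. Condition (b) lets us dispense with the auxiliary variables altogether.

**Definition 4.2** (see [9]). A *logarithmically homogeneous self-concordant barrier with parameter $\nu$* for a closed convex cone is a convex $C^3$ function $F$ on its interior that tends to $+\infty$ at the boundary, satisfies $F(sy)=F(y)-\nu\log s$ for $s>0$, and satisfies $|F'''|\le2(F'')^{3/2}$ along every line.

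**Theorem 4.3.** *Let $n\ge3$ and $g_i(y)=\sum_{j\ne i}\sqrt{y_iy_j}-y_i$. Then*
$$F(y)=-\sum_i\log g_i(y)-\sum_i\log y_i$$
*is a logarithmically homogeneous self-concordant barrier for $K^*$ with parameter $2n$.*

The estimate below is the compatibility argument of Nesterov and Nemirovskii [9, Chapter 5], written out for this case.

*Proof.* By Theorem 4.1(b), the interior of $K^*$ is $\{y>0:g_i(y)>0\ \forall i\}$, and it contains $\mathbf 1$. The boundary behaviour and the homogeneity are clear.

Fix an interior point $y$ and $h\ne0$. Differentiate at $s=0$ along the line $y_j(s)=y_j(1+sh_j)$, and put $H=\|h\|$. The function $\phi(s)=\sqrt{(1+sh_i)(1+sh_j)}$ has
$$\phi'=\tfrac12(h_i+h_j),\qquad\phi''=-\tfrac14(h_i-h_j)^2,\qquad\phi'''=-3\phi'\phi''.$$
Since $|\phi'|\le H$, summing over $j\ne i$ with weights $\sqrt{y_iy_j}$ gives $g_i''\le0$ and $|g_i'''|\le-3Hg_i''$.

Put $a_i=g_i'/g_i$, $b_i=-g_i''/g_i\ge0$, $A=\|a\|$ and $B=\sum_ib_i$. Then $F''=A^2+B+H^2>0$ and
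$$|F'''|=\Big|\sum_i\Big(2a_i^3+3a_ib_i+\frac{g_i'''}{g_i}+2h_i^3\Big)\Big|\le2A^3+3(A+H)B+2H^3 .$$
Scale $h$ so that $F''=1$, that is, $B=1-A^2-H^2$. With $r=A+H$, the right side becomes
$$3r-r^3=2-(r-1)^2(r+2)\le2.\qquad\square$$

### 4.3 The earlier representations

We now recover Sanyal's representation of $K$ and Zinchenko's representations of $K$ and $K^*$. The latter two use the matrices
$$W_i(x)=\operatorname{Diag}(x)-x_i(\mathbf 1e_i^T+e_i\mathbf 1^T).$$

**Corollary 4.4.** *Let $n\ge2$.*

*(i) $x\in K$ iff $\operatorname{Diag}(x_{-n})+x_n\mathbf 1\mathbf 1^T\succeq0$.*

*(ii) $K=\sum_{i=1}^n\{x:W_i(x)\succeq0\}$.*

*(iii) $y\in K^*$ iff for each $i$ there is an $n\times n$ matrix $\Lambda\succeq0$, depending on $i$, with $\Lambda_{jj}=y_j$ for $j\ne i$ and $-\Lambda_{ii}-2\sum_{j\ne i}\Lambda_{ij}=y_i$.*

*Proof.* (i) The matrix inequality says that
$$\sum_jx_jv_j^2\ge0\quad\text{whenever}\quad\sum_jv_j=0.\tag{2}$$
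For such $v$, the vector $(v_j^2)_j$ satisfies Theorem 4.1(b) by the triangle inequality. So (2) holds on $K$.

Conversely, assume (2) and let $w=x+\varepsilon\mathbf 1$ with $\varepsilon>0$. Then (2) holds strictly for $w$ when $v\ne0$. The choices $v=e_j-e_l$ give $w_j+w_l>0$ for $j\neq l$, so $w_{-i}>0$ for some $i$. The choice $v_i=-1$, $v_j=q(w_{-i})/w_j$ for $j\ne i$ gives $w_i+q(w_{-i})>0$. Thus $w\in C$ by Lemma 3.1, and $x\in K$.

(ii) With $s=\sum_{j\ne i}v_j$,
$$v^TW_i(x)v=\Big(\sum_{j\ne i}x_jv_j^2+x_is^2\Big)-x_i(v_i+s)^2 .$$
Since $v_i+s$ can be chosen freely, (2) shows that $W_i(x)\succeq0$ iff $x\in K$ and $x_i\le0$. The sum of these cones lies in $K$, which is convex by (i). It contains every point of $K$ that has a nonpositive coordinate. In particular it contains every $e_j$, hence also all positive vectors.

(iii) Write $\Lambda$ as the Gram matrix of vectors $v_1,\dots,v_n$, and let $s=\sum_{j\ne i}v_j$. The equations become $y_j=\|v_j\|^2$ for $j\ne i$ and $y_i=\|s\|^2-\|v_i+s\|^2$. They force $y_{-i}\ge0$ and $y_i\le(\sum_{j\ne i}\sqrt{y_j})^2$. When these inequalities hold, the scalars $v_j=\sqrt{y_j}$ and $v_i=\sqrt{s^2-y_i}-s$ solve the equations. Imposing this for every $i$ is Theorem 4.1(b). $\square$

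## 5 The recursive structure and the ratio functional

The argument of Lemma 3.1 has a counterpart in every degree. The recursion for open cones and the concavity of the ratio are also known in geometric analysis (see [6]; concavity on the orthant is due to Marcus and Lopes [7]). The proof below starts from the same identity (3) as [15].

**Theorem 5.1.** *Let $2\le k\le n$, $x\in\mathbb R^n$, and let $i$ be any index.*

*(i) $x\in C_k^n$ iff $x_{-i}\in C_{k-1}^{n-1}$ and $E_k(x)>0$.*

*(ii) $x\in K_k^n$ iff $x_{-i}\in K_{k-1}^{n-1}$, $E_k(x)\ge0$, and, in case $E_{k-1}(x_{-i})=0$, also $x_i\ge0$.*

*Proof.* For $k=n$ the cones are orthants and the claims are immediate. Let $k<n$, and put
$$f(t)=E_k(x_{-i}+t\mathbf 1),\qquad g(t)=E_{k-1}(x_{-i}+t\mathbf 1)=\frac{f'(t)}{n-k},$$
so that
$$P(t):=E_k(x+t\mathbf 1)=f(t)+(x_i+t)g(t).\tag{3}$$
All three polynomials have positive leading coefficients. Let $\tau$ be the largest root of $g$. It lies between the two largest roots of $f$, so $P(\tau)=f(\tau)\le0$, and $P$ has a root in $[\tau,\infty)$.

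If $r_j$ are the roots of $f$, then $(f'/f)'=-\sum_j(t-r_j)^{-2}$, so $f'^2\ge ff''$ everywhere. Hence $f/g$ is nondecreasing on $(\tau,\infty)$, and $P/g=f/g+x_i+t$ increases strictly to $+\infty$ there.

- If $\tau>0$, then $P$ has a positive root, and both sides of (i) and (ii) fail.
- If $\tau<0$, then $g>0$ on $[0,\infty)$. So $P$ has no root in $[0,\infty)$ iff $P(0)>0$, and none in $(0,\infty)$ iff $P(0)\ge0$. This gives (i) and (ii).
- If $\tau=0$, both sides of (i) fail. Each side of (ii) requires $P(0)\ge0$, hence $f(0)=P(0)=0$. Then $f/g\to0$ and $P/g\to x_i$ as $t\downarrow0$. So $P$ has no positive root iff $x_i\ge0$. $\square$

**Remark 5.2.** Part (ii) contains Theorem 6.1 of [15]. Theorem 6.3 of that report states (ii) for the smallest coordinate $x_i$, but without the last condition. That condition cannot be dropped. For $x=(0,0,-1)$ and $k=2$ we have $x_{-3}=0\in K_1^2$ and $E_2(x)=0$, yet $E_2(x+t\mathbf 1)=t(3t-2)$ has a positive root. Part (ii) is therefore the corrected form of that theorem.

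The extra condition is automatic if one deletes the *largest* coordinate, because by (1) a vector with only negative coordinates is not in $K_{k-1}^{n-1}$.

**Corollary 5.3** ([15, Theorem 5.3]). *Let $d>0$ and $0\le k\le n-1$. Let $p$ and $p'$ be the $k$-th and $(k+1)$-st derivatives of $E_n$ in direction $d$. Then $p/p'$ is concave on $C(p',d)$.*

(The denominator vanishes on the boundary of this cone.)

*Proof.* We have $p(x)=k!\,E_n(d)\,E_{n-k}(x_1/d_1,\dots,x_n/d_n)$, and likewise for $p'$. So it suffices to show that $E_m/E_{m-1}$ is concave on $C_{m-1}^n$, where $m=n-k$. For $m=1$ the ratio is linear. For $m\ge2$, Theorem 5.1(i) in $n+1$ variables gives
$$C_m^{n+1}=\{(x,s):x\in C_{m-1}^n,\ s>-E_m(x)/E_{m-1}(x)\}.$$
Thus the strict epigraph of $-E_m/E_{m-1}$ is a hyperbolicity cone, which is convex by Fact 2.2. $\square$

**Remark 5.4** (Concluding comments). The first derivative cone of the orthant in a direction $d>0$ is $\operatorname{Diag}(d)K$, so Theorems 4.1 and 4.3 apply to its dual after replacing $y_i$ by $d_iy_i$. We do not claim that the parameter $2n$ is best possible. For $n\ge3$ the Legendre transform of $-\log E_{n-1}$ gives a barrier for $K^*$ with parameter $n-1$ (see [5], [9]), but it is defined through an optimization problem. Finally, the proof of Theorem 4.1 is specific to $E_{n-1}$. According to the recent preprint [10], a general hyperbolicity cone need not have any semi-definite representation.
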